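# A Short Proof of Strong Convergence of the Half-Space Relaxation Projection Method for the Multiple-Set Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the theorem of Taddele, Kumam, Gebrie and Sitthithakerngkiet that their half-space relaxation projection algorithm converges strongly to the solution nearest to the anchor point. As in their theorem, the problem is a consistent multiple-set split feasibility problem in real Hilbert spaces, and the sets are sub-level sets of convex functions whose subdifferentials are nonempty and bounded on bounded sets. All parameters admitted by their theorem are covered. The proof asks only whether the current iterate lies in a ball around the anchor that misses the solution set, and both answers lead to the same linear recursion for the error. It needs no bound on the iterates, no subsequences, no weak convergence and no auxiliary lemma on real sequences.

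**Keywords:** multiple-set split feasibility problem; half-space relaxation; Halpern iteration; strong convergence; Hilbert space

**MSC:** 47H09; 47J25; 65K10

## 1. Introduction

### 1.1. Split Inverse Problem

A split inverse problem [1] couples two problems through a bounded linear operator: one seeks a solution of the first whose image solves the second. When both are convex feasibility problems, this gives the Split Feasibility Problem (SFP) of Censor and Elfving [2] and the Multiple-Set Split Feasibility Problem (MSSFP) of Censor et al. [3]. These models are used in image reconstruction and radiation therapy planning.

### 1.2. Split Feasibility Problem and Multiple-Set Split Feasibility Problem

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The MSSFP asks for a point of

$$\Omega=\{x\in H_1:\ x\in C_i\ (1\le i\le N),\ \ Ax\in Q_j\ (1\le j\le M)\},\tag{1}$$

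and the SFP is the case $N=M=1$. Throughout, we assume that $\Omega\neq\emptyset$ and that

$$C_i=\{x\in H_1:c_i(x)\le0\},\qquad Q_j=\{y\in H_2:q_j(y)\le0\},\tag{2}$$

where $c_i:H_1\to\mathbb R$ and $q_j:H_2\to\mathbb R$ are convex and everywhere subdifferentiable, with $\partial c_i$ and $\partial q_j$ bounded on bounded sets.

Byrne's CQ algorithm [4] for the SFP requires exact projections and an estimate of $\|A\|$. Following Fukushima [5], Yang [6] replaced the sets by half-spaces containing them. López et al. [7] introduced step sizes that do not involve $\|A\|$. Taddele et al. [8] combined these devices with a Halpern step [9] toward an anchor $u$, and proved that the resulting method for the MSSFP converges strongly to $P_\Omega u$ ([8], Theorem 1). Their proof bounds the iterates, applies a lemma of Maingé and Mărușter [10], and follows a chain of estimates along a weakly convergent subsequence.

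The shortest alternative known to us is the general argument for Halpern iterations of strongly quasi-nonexpansive sequences; see Aoyama et al. [11] and, in a particularly compact form, Khatibzadeh and Mohebbi ([12], Theorem 2.3). After a descent estimate, this argument has four stages:

1. Prove that the iterates are bounded.
2. Handle the non-monotone error by a subsequence lemma, such as those of Maingé [13], Saejung and Yotkaew [14], or He and Yang [15].
3. Show that the residual vanishes along the selected subsequence.
4. Extract a weak cluster point and identify it by demiclosedness.

The recent analysis of Barros et al. [16] in $\mathbb R^n$ also uses a subsequence lemma and cluster points.

We replace these stages by one dichotomy. Fix a ball around $u$ of radius slightly less than $\operatorname{dist}(u,\Omega)$. Inside the ball, some constraint is violated by a definite amount, so the projection step eventually gains more than the Halpern step can lose. Outside the ball, the Halpern step loses almost nothing. Subgradients have to be estimated only on this fixed ball and its image, so no bound on the iterates is needed.

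Several ingredients are not new. Lemma 3 streamlines the computation (11)–(16) of [8], and its conclusion has the form of Assumption 2.3 in [16]. The anchor identity (10) is used, with its negative term, in [12]. Weighing a uniform decrease against a vanishing perturbation goes back at least to the quasi-shrinking mappings of Yamada and Ogura [17]. Replacing weak cluster points by uniform statements about approximate solutions is a theme of proof mining [18,19]. Our contribution is the dichotomy on a ball around the anchor and the short proof it yields.

Section 2 contains two elementary lemmas. Section 3 states the algorithm and proves the theorem. Section 4 gives an example and an application, and Section 5 concludes.

## 2. Preliminary

Let $H$ be a real Hilbert space. We use two textbook facts [20]. First, the metric projection $P_S$ onto a nonempty closed convex set $S\subset H$ exists and satisfies $\langle x-P_Sx,\,p-P_Sx\rangle\le0$ for all $x\in H$ and $p\in S$. Equivalently,

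$$\langle x-P_Sx,\,x-p\rangle\ge\|x-P_Sx\|^2.\tag{3}$$

Second, for $x,y\in H$ and $\alpha\in[0,1]$,

$$\|(1-\alpha)x+\alpha y\|^2=(1-\alpha)\|x\|^2+\alpha\|y\|^2-\alpha(1-\alpha)\|x-y\|^2.\tag{4}$$

In particular, $\|\cdot\|^2$ is convex.

**Definition 1.** For a convex function $c:H\to\mathbb R$, we write $\xi\in\partial c(w)$ if $c(x)\ge c(w)+\langle\xi,x-w\rangle$ for all $x\in H$.

**Lemma 1.** *Let $c:H\to\mathbb R$ be convex and everywhere subdifferentiable. Then its sub-level sets are closed and convex. If $\xi\in\partial c(w)$ and $c(x)\le 0$, then $c(w)\le\langle\xi,w-x\rangle$.*

**Proof.** Letting $x\to w$ in Definition 1 shows that $c$ is lower semi-continuous, which gives the first claim. The second is immediate from Definition 1. $\square$

In particular, $\Omega$ is closed and convex. The next lemma is classical and is the only form of compactness we use. Its Cauchy argument is familiar from shrinking projection methods; see, for example, [21].

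**Lemma 2.** *A decreasing sequence $S_1\supset S_2\supset\cdots$ of nonempty bounded closed convex subsets of $H$ has a common point.*

**Proof.** Put $p_k=P_{S_k}0$. For $l\ge k$ we have $p_l\in S_k$, so (3) gives $\langle p_k,p_l\rangle\ge\|p_k\|^2$. Hence $\|p_l-p_k\|^2\le\|p_l\|^2-\|p_k\|^2$. The bounded sequence $\{\|p_k\|^2\}$ is therefore nondecreasing and convergent, so $\{p_k\}$ is Cauchy. Its limit lies in every $S_k$. $\square$

## 3. Half-Space Relaxation Projection Algorithm

At step $n$, given a point $w_n\in H_1$, choose $\xi_{i,n}\in\partial c_i(w_n)$ and $\varepsilon_{j,n}\in\partial q_j(Aw_n)$, and put

$$\begin{aligned}C_{i,n}&=\{x\in H_1:c_i(w_n)\le\langle\xi_{i,n},w_n-x\rangle\},\\ Q_{j,n}&=\{y\in H_2:q_j(Aw_n)\le\langle\varepsilon_{j,n},Aw_n-y\rangle\}.\end{aligned}\tag{5}$$

By Lemma 1, $C_i\subset C_{i,n}$ and $Q_j\subset Q_{j,n}$. In [8] these sets are defined at the iterate $x_n$, whereas the convergence proof uses them at the intermediate point $z_n$. We allow either choice of $w_n$. The notation is as follows.

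(i) $g_n(x)=\max_i\frac12\|(I-P_{C_{i,n}})x\|^2$, and $\nabla g_n(x)$ denotes $(I-P_{C_{i,n}})x$ for an index $i$ attaining the maximum.

(ii) $f_{j,n}(x)=\frac12\|(I-P_{Q_{j,n}})Ax\|^2$ and $\nabla f_{j,n}(x)=A^*(I-P_{Q_{j,n}})Ax$.

---

**Algorithm 1: Half-Space Relaxation Projection Algorithm (HSRPA) [8].**

**Initialization:** Take $u,x_1\in H_1$ and parameters such that:

- (C1) $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2=1$;
- (C2) $\delta_1,\dots,\delta_M>0$ and $\sum_j\delta_j=1$;
- (C3) $0<\alpha_n<1$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C4) $0<a\le\beta_n\le1$;
- (C5) $0<\lambda\rho_n<4\bar\lambda$ and $\liminf_n\rho_n(4\bar\lambda-\lambda\rho_n)>0$, where $\lambda=\max\{\lambda_1,\lambda_2\}$ and $\bar\lambda=\min\{\lambda_1,\lambda_2\}$.

**Iterative Step:** For $n\ge1$, with the sets (5) formed at $w_n\in\{x_n,z_n\}$, compute

$$\begin{cases}z_n=(1-\alpha_n)x_n+\alpha_nu,\\ y_n=z_n-\sum_{j=1}^M\delta_j\tau_{j,n}\big(\lambda_1\nabla g_n(z_n)+\lambda_2\nabla f_{j,n}(z_n)\big),\\ x_{n+1}=(1-\beta_n)z_n+\beta_ny_n.\end{cases}$$

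Here

$$\tau_{j,n}=\rho_n\frac{g_n(z_n)+f_{j,n}(z_n)}{d_{j,n}},$$

where $d_{j,n}=\|\nabla g_n(z_n)\|^2+\|\nabla f_{j,n}(z_n)\|^2$ if this number is nonzero, and $d_{j,n}=1$ otherwise.

---

In [8] it is also required that $\delta_j<1$ and $\beta_n\le b<1$. We do not need these two restrictions. We measure the progress of step $n$ by the residual

$$r_n=\sum_{j=1}^M\delta_j\big(g_n(z_n)+f_{j,n}(z_n)\big)\ge 0.$$

**Lemma 3.** *There is $\kappa>0$ such that, for all $p\in\Omega$ and $n\ge1$,*

$$\|x_{n+1}-p\|^2\le\|z_n-p\|^2-\kappa r_n.\tag{6}$$

**Proof.** By (C5), $\sigma=\inf_n\rho_n(4\bar\lambda-\lambda\rho_n)>0$. Put $L=2(1+\|A\|^2)$. Fix $n$ and write

$$s_j=g_n(z_n)+f_{j,n}(z_n),\qquad v_j=\lambda_1\nabla g_n(z_n)+\lambda_2\nabla f_{j,n}(z_n).$$

Since $p\in C_{i,n}$ and $Ap\in Q_{j,n}$, inequality (3) gives $\langle\nabla g_n(z_n),z_n-p\rangle\ge2g_n(z_n)$ and $\langle\nabla f_{j,n}(z_n),z_n-p\rangle\ge2f_{j,n}(z_n)$. These inequalities and the convexity of $\|\cdot\|^2$ yield

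$$\langle v_j,z_n-p\rangle\ge2\bar\lambda s_j,\qquad\|v_j\|^2\le\lambda d_{j,n}.\tag{7}$$

If $s_j>0$, then $v_j\ne0$ by (7), so $d_{j,n}=\|\nabla g_n(z_n)\|^2+\|\nabla f_{j,n}(z_n)\|^2\le Ls_j$. Thus $\tau_{j,n}s_j\ge\rho_ns_j/L$, and this is also true when $s_j=0$. Expanding the square and using (7) and $\tau_{j,n}d_{j,n}=\rho_ns_j$, we get

$$\|z_n-\tau_{j,n}v_j-p\|^2\le\|z_n-p\|^2-(4\bar\lambda-\lambda\rho_n)\tau_{j,n}s_j\le\|z_n-p\|^2-\frac{\sigma}{L}s_j.\tag{8}$$

The point $x_{n+1}$ is the convex combination of $z_n$ and the points $z_n-\tau_{j,n}v_j$ with weights $1-\beta_n$ and $\beta_n\delta_j$. Averaging (8) gives (6) with $\kappa=a\sigma/L$. $\square$

**Lemma 4.** *Let $B$ be a closed ball with center $u$ and radius $R\ge0$ such that $B\cap\Omega=\emptyset$. Then there is $\eta>0$ such that $r_n\ge\eta$ for all sufficiently large $n$ with $x_n\in B$.*

**Proof.** The bounded closed convex sets

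$$S_k=\{x\in B:\ c_i(x)\le1/k\text{ and }q_j(Ax)\le1/k\text{ for all }i,j\}$$

decrease to $B\cap\Omega=\emptyset$. By Lemma 2, some $S_k$ is empty; put $\mu=1/k$. Let $K>0$ bound the norms of all subgradients of the $c_i$ on $B$ and of the $q_j$ on $A(B)$.

Suppose that $x_n\in B$. Then $w_n\in B$ and $\|w_n-z_n\|\le\alpha_nR$. As $w_n\notin S_k$, either $c_i(w_n)>\mu$ for some $i$, or $q_j(Aw_n)>\mu$ for some $j$. Inserting $x=P_{C_{i,n}}z_n$ or $y=P_{Q_{j,n}}Az_n$ into (5) gives, respectively,

$$\mu<K\Big(\alpha_nR+\sqrt{2g_n(z_n)}\Big)\quad\text{or}\quad\mu<K\Big(\|A\|\alpha_nR+\sqrt{2f_{j,n}(z_n)}\Big).\tag{9}$$

For large $n$ we have $K(1+\|A\|)\alpha_nR\le\mu/2$, so $g_n(z_n)$ or $f_{j,n}(z_n)$ exceeds $\mu^2/(8K^2)$. Take $\eta=(\min_j\delta_j)\,\mu^2/(8K^2)$. $\square$

**Theorem 1.** *Let the sets be given by (2), with convex, everywhere subdifferentiable functions whose subdifferentials are bounded on bounded sets, and let $\Omega\ne\emptyset$. Under (C1)–(C5), the sequence $\{x_n\}$ generated by HSRPA converges strongly to $\bar x=P_\Omega u$.*

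**Proof.** Put $D=\|u-\bar x\|$ and $e_n=\|x_n-\bar x\|^2$. By (4),

$$\|z_n-\bar x\|^2=(1-\alpha_n)e_n+\alpha_n\big(D^2-(1-\alpha_n)\|x_n-u\|^2\big).\tag{10}$$

Hence Lemma 3 gives

$$e_{n+1}\le(1-\alpha_n)e_n+\theta_n,\qquad\theta_n=\alpha_n\big(D^2-(1-\alpha_n)\|x_n-u\|^2\big)-\kappa r_n.\tag{11}$$

Fix $\epsilon>0$ and let $B=\{x:\|x-u\|^2\le D^2-\epsilon\}$. This set is empty or a closed ball, and it misses $\Omega$ because $D=\operatorname{dist}(u,\Omega)$. Let $\eta$ be as in Lemma 4 (arbitrary and positive if $B=\emptyset$). Since $\alpha_n\to0$, there is $m$ such that the following hold for every $n\ge m$.

- If $x_n\in B$, then $\theta_n\le\alpha_nD^2-\kappa\eta\le0$.
- If $x_n\notin B$, then $\theta_n\le\alpha_n\big(D^2-(1-\alpha_n)(D^2-\epsilon)\big)\le\alpha_n(\alpha_nD^2+\epsilon)\le2\epsilon\alpha_n$.

In both cases, (11) yields $e_{n+1}-2\epsilon\le(1-\alpha_n)(e_n-2\epsilon)$. Therefore, for $n\ge m$,

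$$e_{n+1}-2\epsilon\le(e_m-2\epsilon)\prod_{k=m}^n(1-\alpha_k).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Thus $\limsup_ne_n\le2\epsilon$. Since $\epsilon>0$ is arbitrary, $x_n\to\bar x$. $\square$

**Remark 1.**

i. For $u=0$, the limit is the solution of least norm.

ii. Remark 1(ii) of [8] proposes a variant, not part of the theorem there, in which $d_{j,n}$ is replaced by $d^*_{j,n}=\max\{\|\nabla g_n(z_n)\|^2,\|\nabla f_{j,n}(z_n)\|^2\}$ (or by $1$ if this vanishes). In that case $\|v_j\|^2\le d^*_{j,n}$, and $d^*_{j,n}\le Ls_j$ whenever $s_j>0$. Our proof therefore covers the variant, provided that $\lambda$ is replaced by $1$ in (C5). Example 1 shows that some such change is necessary.

Taking $N=M=1$ and $\delta_1=1$ gives the following result, which contains Corollary 1 of [8].

**Corollary 1.** *For a consistent SFP with sets $C=C_1$ and $Q=Q_1$ as in Theorem 1, and under (C1) and (C3)–(C5), the sequence generated by HSRPA converges strongly to $P_{C\cap A^{-1}(Q)}u$.*

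## 4. Example and Application

**Example 1.** Let $H_1=H_2=\mathbb R$, $A=I$, $N=1$, $M=2$ and $c_1=q_1=q_2=|\cdot|$, so that $\Omega=\{0\}$. Take $u=0$, $x_1=1$ and

$$\lambda_1=\lambda_2=\delta_1=\delta_2=\tfrac12,\qquad\alpha_n=\tfrac1{n+1},\qquad\beta_n=\tfrac67,\qquad\rho_n=\tfrac72.$$

Conditions (C1)–(C5) hold. For $x_n\neq0$, each set in (5) is the half-line with endpoint $0$ that does not contain $z_n$. Hence $g_n(z_n)=f_{j,n}(z_n)=z_n^2/2$ and $\nabla g_n(z_n)=\nabla f_{j,n}(z_n)=z_n$.

HSRPA has $\tau_{j,n}=7/4$ and $x_{n+1}=-z_n/2$, so $x_n\to0$. The variant with $d^*_{j,n}$ has step size $7/2$ and $x_{n+1}=-2z_n$, so $|x_n|=2^{n-1}/n\to\infty$.

### 4.1. Application to Signal Recovery

Given a real matrix $A$, data $h$, a bound $t>0$ and a noise level $\nu\ge0$, consider the problem of finding $x$ with $\|x\|_1\le t$ and $\|Ax-h\|\le\nu$. The functions $c(x)=\|x\|_1-t$ and $q(y)=\|y-h\|-\nu$ are convex and Lipschitz, so their subdifferentials are nonempty and bounded. If the constraints are consistent, Corollary 1 shows that HSRPA converges to the admissible signal nearest to $u$.

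## 5. Conclusions

We have proved the strong convergence theorem of [8] under its original assumptions, with the half-spaces formed at either $x_n$ or $z_n$, and without requiring $\beta_n$ to stay away from $1$. The proof consists of a descent estimate, a lower bound for the residual on a ball that misses the solution set, and a two-case estimate of the error. The only results quoted are the projection theorem (3) and the identity (4).
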